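# Black-Box Euclidean Projections onto the Intersection of Norm Balls in Polylogarithmically Many Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning with several kinds of sparsity requires projections onto an intersection of norm balls. Fast operators have been derived by hand for particular norms. General methods only call the projection onto each ball, but their guarantees are polynomial in the dimension $n$, in the inverse accuracy $1/\epsilon$, or in a condition number. We prove that $\mathrm{polylog}(n/\epsilon)$ calls and $n\,\mathrm{polylog}(n/\epsilon)$ further operations suffice for any fixed number of balls from a large class. The class contains the $\ell_1$ norm, the weighted $\ell_{1,q}$ norms with fixed finite $q$ and arbitrarily many overlapping groups, the trace Lasso, and their sums. One algorithm handles all of them, without seeing the groups or the weights. It can also use gradients in place of projections, so projecting onto the intersection costs essentially as much as evaluating the norms. Some structure is necessary: for two general absolute norms, we show that a power of $n$ calls is required.

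## 1. Introduction

Sparse models often have more than one structure. For instance, few variables are active, and the active ones fall into few groups. Each structure is expressed by a norm $\Omega_j$, and a loss is minimized over the intersection of the corresponding balls. Every iteration of a projected gradient method then evaluates

$$\mathcal P(c)=\arg\min_x\{\|x-c\|_2^2 \mid \Omega_j(x)\le\tau_j,\ j=1,\dots,k\}.\tag{1}$$

Su et al. (2012) computed (1) in nearly linear time for an $\ell_1$ ball and an $\ell_{1,q}$ ball with disjoint groups, $q\in\{2,\infty\}$. They found Dykstra's algorithm and ADMM, which treat each ball as a black box, to be far slower. This raises a general question. Must every combination of norms be analyzed by hand, or can the individual projections be combined at almost no extra cost?

We show that they can be combined for a class of norms that we call *regular* (Sec 3). The rescaled Hessian of a regular norm is the Laplacian of a graph. The graph is hidden and may be dense, so a few oracle calls cannot identify it. We nevertheless construct a compact spectral model of it from few calls. A comparison principle then lets us follow a barrier path in a number of stages that is logarithmic in $n$. The model from each stage makes it possible to build the next one.

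The paper makes three contributions.

1. We solve (1) for regular norms with polylogarithmically many black-box calls and nearly linear additional time and memory (Theorem 1). To our knowledge, no earlier black-box bound for these norms was polylogarithmic in both $n$ and $1/\epsilon$.
2. As the main tool, we approximate a hidden Laplacian from polylogarithmically many matrix–vector products in nearly linear time (Theorem 2).
3. We prove that two general absolute norms require order $(n/\log n)^{1/3}$ calls (Theorem 3).

## 2. Related Work

Fast projections are known for the $\ell_1$ ball (Duchi et al., 2008) and the $\ell_{1,\infty}$ ball (Quattoni et al., 2009). Proximal operators have a closed form for tree-structured groups (Jenatton et al., 2011). For overlapping $\ell_\infty$ groups they reduce to network flow (Mairal et al., 2011), where almost-linear algorithms apply (Chen et al., 2022). Overlapping $\ell_2$ groups and the trace Lasso are usually handled by dual or reweighting iterations (Liu & Ye, 2010; Grave et al., 2011; Poon & Peyré, 2022). All these methods read a description of the norm.

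Black-box methods include Dykstra's algorithm (Dykstra, 1983), ADMM (Gabay & Mercier, 1976) and exact penalties (Kundu et al., 2018). Their general bounds are polynomial in $1/\epsilon$, and their linear rates involve instance-dependent constants (Deutsch & Hundal, 1994; Ding et al., 2026). Cutting planes use about $n\log(1/\epsilon)$ calls with $O(n^2)$ work per call (Jiang et al., 2020). Woodworth & Srebro (2016) give polynomial lower bounds for general sums with proximal oracles.

The closest technique is that of Jambulapati et al. (2025), who compute Forster transforms. They combine the box-constrained Newton method (Cohen et al., 2017; Allen-Zhu et al., 2017) with a stability bound for a log-determinant and with sparsification from matrix–vector products. We follow this plan. Their sparsifier has subpolynomial overhead, and the earlier method of Jambulapati et al. (2023) uses polylogarithmically many products but quadratic time. Theorem 2 removes both losses by a different construction.

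We also borrow several ideas. Bootstrapping one preconditioner from another appears in both of the last two papers. Random one-dimensional embeddings come from the cut-matching game (Khandekar et al., 2009), and trace-power potentials from filtering in robust statistics (Diakonikolas et al., 2022). Comparison arguments for submodular functions are classical (Topkis, 1978). Usmanova et al. (2021) search over a few multipliers by cutting planes, as we do in Sec 4.4.

## 3. Notations and Definitions

Products, quotients, powers and inequalities of vectors are entrywise. We write $\|v\|_A=(v^\top Av)^{1/2}$, and $\|A\|$ for the spectral norm. For $x,y>0$, let $d(x,y)=\|\log x-\log y\|_\infty$. A *Laplacian* is a symmetric matrix with quadratic form $\sum_{u<v}w_{uv}(h_u-h_v)^2$, where $w_{uv}\ge0$. We assume $n\ge2$. Real arithmetic, rounding, elementary functions and random sampling have unit cost.

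A seminorm is *absolute* if $\Omega(x)=\Omega(|x|)$. For $\beta\ge1$, an absolute seminorm is *$\beta$-regular* if it is $C^2$ on $\{x>0\}$ and the matrix

$$H(x)=\mathrm{Diag}(x)\,\nabla^2\Omega(x)\,\mathrm{Diag}(x)$$

satisfies two conditions:

- **(R1)** Its off-diagonal entries are nonpositive.
- **(R2)** $H(y)\preceq e^{\beta d(x,y)}H(x)$ for all $x,y>0$.

No smoothness is required where coordinates vanish, so the kinks that induce sparsity are allowed. By homogeneity, $\nabla\Omega(tx)=\nabla\Omega(x)$ for $t>0$, $\Omega(x)=\langle\nabla\Omega(x),x\rangle$, and $H(x)\mathbf 1=0$. Thus $H(x)$ is a Laplacian. Also $0\le\partial_i\Omega\le\Omega(\mathbf 1)$. Nonnegative combinations of $\beta$-regular seminorms are $\beta$-regular.

Propositions 1–4 are proved in the appendix.

**Proposition 1** *For $1\le p\le q<\infty$ and positive semidefinite matrices $M_1,\dots,M_n$ of any common size, the function*

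$$\Omega(x)=\Big(\operatorname{tr}\Big[\Big(\sum_i|x_i|^qM_i\Big)^{p/q}\Big]\Big)^{1/p}\tag{2}$$

*is a $4q$-regular seminorm.*

Diagonal $M_i$ with $p=1$ give all weighted $\ell_{1,q}$ norms with overlapping groups, including $\ell_1$. Taking $p=1$, $q=2$ and $M_i=X_iX_i^\top$ for the columns $X_i$ of a matrix $X$ gives the trace Lasso $\|X\,\mathrm{Diag}(x)\|_*$.

Throughout, $r=1/(25\beta)$.

**Proposition 2** *Let $\Omega$ be $\beta$-regular, and let $x>0$ and $y=x(1+h)>0$ satisfy $d(x,y)\le2r$. Then $\Omega(y)-\Omega(x)-\langle\nabla\Omega(x),y-x\rangle$ is within a factor $e^{10\beta r}$ of $\frac12h^\top H(x)h$. Moreover, $\|H(x)\|\le200\beta\,\Omega(x)$.*

A *biclique* is the Laplacian with form $\sum_{u\in S,v\in S'}(h_u-h_v)^2$ for disjoint sets $S,S'$. An *explicit* matrix is a nonnegative diagonal matrix plus a nonnegative combination of listed bicliques. Its *size* is $n+\sum(|S|+|S'|)$. An *$\alpha$-model* of $A$ is an explicit $P$ with $A\preceq P\preceq\alpha A$.

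**Proposition 3** *For an explicit $P$ of size $s$, we can multiply by $P$ and sample from $\mathcal N(0,P)$ in time $O(s)$. If $P\succ0$, we can also solve systems in $P$ and perform the following box step. Given $g$, put $\varphi(h)=\langle g,h\rangle+h^\top Ph$. The step returns $h$ with*

$$\|h\|_\infty\le r,\qquad \varphi(h)\le\tfrac14\min\{\varphi(h')\mid\|h'\|_\infty\le r/\chi\},$$

*where $1\le\chi=O(\log s)$. Both tasks take time linear in $s$, up to factors polylogarithmic in $s$, the range of the weights, the inverse accuracy and the inverse failure probability.*

## 4. Euclidean Projection on the Intersection of Regular Norm Balls

We first state the result (Sec 4.1). For fixed dual variables, we reach the solution along a barrier path (Sec 4.2), using models of the Hessian (Sec 4.3). We then search for the dual variables (Sec 4.4).

### 4.1. Problem Formulation

Each $\Omega_j$ is accessed through either of two oracles: the projection onto $\{\Omega_j\le\tau_j\}$, or the gradient at a positive point. Besides $c\ne0$ and the radii, the algorithm knows only $\beta$ and a number $\rho$ with $1/\rho\le\|c\|_\infty\Omega_j(\mathbf 1)/\tau_j\le\rho$ for all $j$. For $\epsilon,\delta\in(0,\frac12]$, the notation $\widetilde O$ hides a fixed power of $\log(nk\beta\rho/(\epsilon\delta))$.

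**Theorem 1** *Let $\Omega_1,\dots,\Omega_k$ be $\beta$-regular. There is an algorithm that, with probability at least $1-\delta$, returns a point $x$ in the intersection with*

$$\|x-\mathcal P(c)\|_2\le\epsilon\|c\|_\infty .$$

*It uses $\widetilde O(\beta k^3)$ oracle calls, $\widetilde O(\beta k^3n+k^4)$ further operations and $\widetilde O(n+k^2)$ memory. After the normalization below, the oracle answers need only be accurate to $2^{-\widetilde O(1)}$.*

By reflecting and rescaling, we assume $c\ge0$, $\|c\|_\infty=1$ and $\tau_j=1$. Then $1/\rho\le\Omega_j(\mathbf 1)\le\rho$. The next proposition supplies all the information that we use about the norms.

**Proposition 4** *Let $U\ge2$, $\eta\in(0,\frac12]$, $x\in[1/U,U]^n$ and $\|v\|_2\le1$. Then $\Omega_j(x)$, $\nabla\Omega_j(x)$ and $H_j(x)v$ can be computed to error $\eta$ from $O(\log(n\beta\rho U/\eta))$ calls of either oracle, each accurate to $(\eta/(n\beta\rho U))^{O(1)}$.*

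### 4.2. Parameterizing the Solution by a Barrier Path

Fix dual variables $\lambda\in[0,n]^k$. The seminorm $\Omega=\sum_j\lambda_j\Omega_j$ is $\beta$-regular, and $\Omega(\mathbf 1)\le\omega:=kn\rho$. Define

$$F(x)=\tfrac12\|x-c\|_2^2+\Omega(x),\qquad F_\mu(x)=F(x)-\mu\sum_i\log x_i .$$

The rescaled Hessian of $F_\mu$ is $A_\mu(x)=H(x)+\mathrm{Diag}(x^2+\mu)$. By (R2),

$$A_\nu(y)\preceq e^{2\beta d(x,y)+|\log(\nu/\mu)|}A_\mu(x).\tag{3}$$

Call $a>0$ *$\mu$-central* if $e^{-r}\mu\le a_i\,\partial_iF(a)\le e^r\mu$ for all $i$. The minimizer $x(\lambda)$ of $F$ is nonnegative, because $F(|x|)\le F(x)$. Hence a $\mu$-central point satisfies

$$F(a)-\min F\le\langle\nabla F(a),a-x(\lambda)\rangle\le\langle\nabla F(a),a\rangle\le2n\mu.\tag{4}$$

A central point confines the next point of the path to a box whose relative width does not depend on $n$.

**Proposition 5** *Let $a$ be $\mu$-central, $\nu=e^{-r}\mu$ and $\mathcal B=[e^{-2r}a,a]$. Clipping a positive vector entrywise to $\mathcal B$ does not increase $F_\nu$. In particular, the minimizer $x_\nu$ of $F_\nu$ lies in $\mathcal B$.*

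**Proof:** We have $\nu\le a_i\partial_iF(a)\le e^{2r}\nu$. The first inequality gives $\nabla F_\nu(a)\ge0$. Since $\nabla\Omega$ is scale invariant, $\nabla F(e^{-2r}a)\le\nabla F(a)$. So the second inequality gives $\nabla F_\nu(e^{-2r}a)\le0$.

Let $y=\min(x,a)$. If $x_i>a_i$, then $y_i=a_i$ and $y\le a$, so (R1) gives $\partial_iF_\nu(y)\ge\partial_iF_\nu(a)\ge0$. By convexity,

$$F_\nu(x)\ge F_\nu(y)+\langle\nabla F_\nu(y),x-y\rangle\ge F_\nu(y).$$

Clipping from below is symmetric. $\square$

**Proposition 6** *In the setting of Proposition 5, let $P$ be an $\alpha$-model of $A=A_\nu(a)$, and let $\|A\|\le\kappa\nu$. Start from $x=a$. Repeatedly take a box step $h$ for $g=x\nabla F_\nu(x)$, and replace $x$ by $x(1+h)$ clipped to $\mathcal B$. After $O((\alpha+\chi)\log(n\kappa\beta))$ steps, $x$ is $\nu$-central. Errors of size $\nu/\mathrm{poly}(\alpha,\chi,\kappa,\beta)$ in the $\ell_1$ norm of each $g$ are allowed.*

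**Proof:** Let $x\in\mathcal B$ and $y=x(1+h)$ with $d(x,y)\le2r$. The quantity $h_i-\log(1+h_i)$ is within a factor $e^{4r}$ of $h_i^2/2$. Together with Proposition 2, (3) and $e^{14\beta r}<2$, this gives

$$\tfrac14h^\top Ah\le F_\nu(y)-F_\nu(x)-\langle g,h\rangle\le h^\top Ah.\tag{5}$$

Write $\mathrm{gap}(x)=F_\nu(x)-F_\nu(x_\nu)$ and $h^*=x_\nu/x-1$. By Proposition 5, $d(x,x_\nu)\le2r$ and $\|h^*\|_\infty\le3r$. Put $t=\min\{1/(4\alpha),1/(3\chi)\}$. Then $\|th^*\|_\infty\le r/\chi$, and

$$\varphi(th^*)\le t\big(\langle g,h^*\rangle+\tfrac14h^{*\top}Ah^*\big)\le-t\,\mathrm{gap}(x).$$

By (5), the box step multiplies the gap by at most $1-t/4$, and clipping does not increase it. An $\ell_1$ error $\eta$ in $g$ adds at most $\eta$ per step. Initially the gap is at most $\langle\nabla F_\nu(a),a-x_\nu\rangle\le n\nu$. If $\eta\le t\nu r^2/(200\kappa)$, the stated number of steps brings it below $\nu r^2/(16\kappa)$.

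Suppose that $|g_i|>\nu r/2$ at the final point. By (5), the move $h=-\mathrm{sign}(g_i)\,r e_i/(4\kappa)$ would lower $F_\nu$ by more than $\nu r^2/(16\kappa)$, which is impossible. Hence $|x_i\partial_iF(x)-\nu|\le\nu r/2$ for all $i$, and $x$ is $\nu$-central. $\square$

**Algorithm 1** FollowPath

1. **Input:** $c$, $\lambda$, tolerance $\xi$.
2. Set $U_0=200\beta\omega$, $a=U_0\mathbf 1$, $\mu=U_0^2$ and $P=2U_0^2I$.
3. **While** $4n\mu>\xi$:
   - Set $\nu=e^{-r}\mu$.
   - Replace $P$ by a new model of $A_\nu(a)$, computed by Algorithm 3 with preconditioner $2P$.
   - Replace $a$ by the point of Proposition 6, and set $\mu=\nu$.
4. **Output:** $a$.

The starting point is central because $\omega/U_0\le r/2$. By Proposition 2, the first matrix $A_\nu(a)$ lies between $U_0^2I$ and $3U_0^2I$, so $2P$ is a 4-model of it. By (3), twice an $\alpha$-model from one stage is a $4\alpha$-model at the next. It remains to rebuild the model so that these losses do not accumulate.

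### 4.3. Determining a Model of the Hessian

After division by $\nu$, the Hessian has the form in the following theorem.

**Theorem 2** *Let $A=L+D$, where $L$ is an unknown Laplacian, $D$ is a known diagonal matrix, and $I\preceq D\preceq A\preceq\kappa I$. Put $\Lambda=\log(n\kappa/\delta)$. Suppose we are given a $\Lambda^{O(1)}$-model $P'$ of $A$, of size $n\Lambda^{O(1)}$.*

*With probability at least $1-\delta$, Algorithm 3 returns an $O(\Lambda^{11})$-model of $A$, of size $O(n\Lambda^{11})$. These two bounds do not depend on $P'$. The algorithm uses $n\Lambda^{O(1)}$ operations and $\Lambda^{O(1)}$ products $Lv$, each accurate to $e^{-O(\Lambda^2)}\|v\|_2$.*

Let $m=\Theta(\Lambda)$ be an even integer, with a sufficiently large constant. We use two trace inequalities, for $0\preceq X\preceq Y$ and $j\ge\log_2n$:

$$\operatorname{tr}X^m\le\operatorname{tr}(XY^{m-1}),\tag{6}$$

$$\|Y\|\operatorname{tr}Y^{j-1}\le2\operatorname{tr}Y^j.\tag{7}$$

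For (6), diagonalize $X$ and use $X_{ii}^{m-1}\le Y_{ii}^{m-1}\le(Y^{m-1})_{ii}$. Inequality (7) follows from Hölder's inequality.

Systems in $A$ are solved by the iteration $v\leftarrow v+P'^{-1}(b-Av)$, which contracts the error by $1-\Lambda^{-O(1)}$ in $\|\cdot\|_A$. The Gaussian vectors below are obtained by applying $O(m)$ matrices of norm at most $n\kappa$ to a sample from Proposition 3. The stated resources therefore compute them to error $\eta_0=(n\kappa)^{-2m}$ in $\|\cdot\|_A$, except with negligible probability. A tilde marks a computed vector. Its norm $\|\cdot\|_A$ can be estimated to high relative accuracy with one product.

In the analysis, we replace any failed subroutine answer by a correct one. This changes the run with probability at most $\delta/2$.

#### 4.3.1. Pruning a Set of Candidate Edges

Given integer labels $\ell_1,\dots,\ell_n$, let $E_0=\{uv\mid2\le|\ell_u-\ell_v|\le4\}$. Suppose the hidden graph has substantial weight on $E_0$. We find another graph on $E_0$ that has comparable weight and is dominated by $A$. Its edges need not belong to the hidden graph.

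Choose $T=O(\Lambda^2)$ with $(3/4)^Tn(n\kappa)^m\le1/4$, and let $K=(140T)^2$. For an edge set $E_t$, let $B_t$ be its Laplacian with unit weights, and let $R_t=A^{-1/2}B_tA^{-1/2}$.

**Algorithm 2** Prune

1. **Input:** labels $\ell$, weight $W>0$.
2. **For** $t=0,\dots,T-1$, while $E_t\ne\emptyset$:
   - Draw $b\sim\mathcal N(0,B_t)$ and compute $z=(A^{-1}B_t)^{m/2-1}A^{-1}b$.
   - Find $\widehat R_t\in[\|R_t\|,4\|R_t\|]$ and **output** $B_t/\widehat R_t$.
   - Choose $h$ between $4T\|\tilde z\|_A/\sqrt W$ and twice this value. Draw $\theta$ uniformly from $[0,1)$.
   - Let $E_{t+1}$ consist of the $uv\in E_t$ with $\lfloor\tilde z_u/h+\theta\rfloor=\lfloor\tilde z_v/h+\theta\rfloor$. If $\tilde z=0$, delete nothing.

The vector $z$ has covariance $A^{-1/2}R_t^{m-1}A^{-1/2}$. So $\|z\|_A^2$ is within a factor $2^{(m-1)/2}$ of $\|R_t\|^{m-1}$, except with probability $O(n2^{-m/4})$. Taking a root gives $\widehat R_t$.

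The random grids successively refine a partition of the indices. Grouping indices by cell and label writes $B_t$ as a sum of bicliques, with each index in at most six of them. Thus $B_t$ is explicit of size $O(n)$.

**Lemma 1** *Every output $\Delta$ of Algorithm 2 is supported on $E_0$ and satisfies $\Delta\preceq A$. If the edges of $L$ in $E_0$ have total weight at least $W$, then with probability at least $1/2$ some output has total edge weight at least $W/(4K)$.*

**Proof:** The first claim holds by construction. Let $w_{uv}$ be the weights of $L$ and $W_0=\sum_{uv\in E_0}w_{uv}$, so that $W\le W_0\le n\kappa$.

*Some edge survives.* Given $\tilde z$, a pair is deleted with probability at most $|\tilde z_u-\tilde z_v|/h$. By Cauchy–Schwarz, the expected hidden weight deleted in one step is at most

$$\sum_{uv\in E_0}w_{uv}\frac{|\tilde z_u-\tilde z_v|}{h}\le\frac{\sqrt{W_0}\,\|\tilde z\|_A}{h}\le\frac{W_0}{4T}.$$

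By Markov's inequality, $\Pr(E_T=\emptyset)\le1/4$.

*Bad steps lower a potential.* Call step $t$ bad if $E_t\ne\emptyset$ and $\|R_t\|>K|E_t|/W$. Condition on the history before such a step. Put

$$\Phi_t=\operatorname{tr}R_t^m,\qquad\zeta=\operatorname{tr}R_t^{m-1}=\mathbb E\|z\|_A^2,\qquad\sigma_{uv}^2=\mathbb E(z_u-z_v)^2 .$$

Then $\sum_{uv\in E_t}\sigma_{uv}^2=\Phi_t$. Call a pair long if $\sigma_{uv}^2\ge K\zeta/(4W)$. By (7), the other pairs contribute at most $\|R_t\|\zeta/4\le\Phi_t/2$ to this sum.

Fix a long pair. With probability at least $0.617-1/9>1/2$, both $|z_u-z_v|\ge\sigma_{uv}/2$ and $\|z\|_A\le3\sqrt\zeta$. Since $\zeta\ge\kappa^{-m}$, we have $\eta_0\le\sqrt{\zeta/(n\kappa)}$. Hence, on this event,

$$|\tilde z_u-\tilde z_v|\ge(35T-2)\sqrt{\zeta/W}>32T\sqrt{\zeta/W}\ge h,$$

and the pair is deleted. By (6), $\Phi_{t+1}\le\sum_{uv\in E_{t+1}}\sigma_{uv}^2$. Therefore $\mathbb E\Phi_{t+1}\le\frac34\Phi_t$.

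*Conclusion.* We have $\Phi_0\le n^{m+1}$, while $E_T\ne\emptyset$ forces $\Phi_T\ge\kappa^{-m}$. By the choice of $T$, the probability that all steps are bad and $E_T\neq\emptyset$ is at most $1/4$. So with probability at least $1/2$, some step with $E_t\ne\emptyset$ is not bad. Its output has total weight $|E_t|/\widehat R_t\ge W/(4K)$. $\square$

#### 4.3.2. Covering All Directions

We apply Lemma 1 to labels taken from a direction in which the current model is too small. Let $J=\lceil\log_4(16n\kappa)\rceil$.

**Algorithm 3** FindModel

1. **Input:** $D$, products with $L$, preconditioner $P'$. Set $P=D$.
2. **Repeat** $\Theta(\Lambda^8)$ times:
   - Draw $b\sim\mathcal N(0,P)$ and compute $y=(P^{-1}A)^{m/2}P^{-1}b$. Skip the round if $\tilde y=0$.
   - Find $\widehat Q\in[Q/2,Q]$, where $Q=\|\tilde y\|_A^2$.
   - For each $s=2^{-j}\widehat Q^{1/2}$, $j=0,\dots,J$, run Algorithm 2 with $\ell=\lfloor\tilde y/s\rfloor$ and $W_s=\widehat Q/(32(J+1)s^2)$.
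   - Add all outputs to $P$.
3. **Output:** $1000P$.

**Proof of Theorem 2:** Each round adds $O(\Lambda^3)$ matrices of size $O(n)$, each dominated by $A$. This gives the size bound, the running time and $P\preceq O(\Lambda^{11})A$.

For the lower bound, let $N=A^{1/2}P^{-1}A^{1/2}$ and $\Psi=\operatorname{tr}N^m$. Both only decrease during the run. Consider a round that starts with $\|N\|>1000$. The vector $y$ has covariance $Y=A^{-1/2}N^{m+1}A^{-1/2}$. Put $\zeta=\operatorname{tr}N^{m+1}=\mathbb E\|y\|_A^2$ and $\sigma_{uv}^2=\mathbb E(y_u-y_v)^2$. We use three events.

- $\|y\|_A^2\ge\zeta/2$. Since $\mathbb E\|y\|_A^4\le3\zeta^2$, the Paley–Zygmund inequality gives this probability at least $1/12$.
- $y^\top Dy\le\zeta/16$. By (7), $\mathbb E\,y^\top Dy\le\mathbb E\,y^\top Py=\Psi\le2\zeta/\|N\|$. So this fails with probability at most $0.032$.
- $|y_u-y_v|\le C\sqrt\Lambda\,\sigma_{uv}$ for all pairs. For a suitable constant $C$, this fails with probability at most $0.01$.

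All three hold with probability at least $1/25$. Assume they do. As $\zeta>1000$ and $\eta_0$ is tiny, we get $Q\ge\zeta/3$ and $\tilde y^\top L\tilde y\ge3Q/4$.

Every difference $|\tilde y_u-\tilde y_v|$ is at most $\sqrt{2Q}<4\widehat Q^{1/2}$. The total weight of $L$ is at most $n\kappa/2$, so differences below $2^{1-J}\widehat Q^{1/2}$ contribute at most $Q/8$ to $\tilde y^\top L\tilde y$. Hence, for one of the scales $s$, the pairs with difference in $[2s,4s)$ contribute at least $Q/(2(J+1))$. These pairs lie in $E_0$ and have total weight at least $W_s$.

By Lemma 1, with probability at least $1/2$ the round adds some $\Delta\preceq A$ that has total weight at least $W_s/(4K)$ on $E_0$. Each pair in $E_0$ has $|\tilde y_u-\tilde y_v|>s\ge4\eta_0$, and therefore $\sigma_{uv}\ge s/(2C\sqrt\Lambda)$. Thus

$$\operatorname{tr}(\Delta Y)\ge\frac{W_ss^2}{16C^2K\Lambda}\ge\gamma\zeta,\qquad\gamma=\Theta(\Lambda^{-6}).$$

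Let $\bar\Delta=A^{-1/2}\Delta A^{-1/2}\preceq I$. Since $(I+X)^{-1}\preceq I-X/2$ for $0\preceq X\preceq I$, the matrix after the round satisfies

$$N_+\preceq\Big(N^{-1}+\frac{\bar\Delta}{\|N\|}\Big)^{-1}\preceq N-\frac{N\bar\Delta N}{2\|N\|}.$$

By (6) and (7),

$$\Psi_+\le\operatorname{tr}(N_+N^{m-1})\le\Psi-\frac{\gamma\zeta}{2\|N\|}\le(1-\gamma/4)\Psi .$$

So $\mathbb E\Psi_+\le(1-\gamma/200)\Psi$ whenever $\|N\|>1000$. Initially $\Psi\le n\kappa^m$. If $\|N\|>1000$ at the end, then this held in every round and the final $\Psi$ exceeds 1. After $\Theta(\Lambda^8)$ rounds, that event has probability at most $\delta/2$. Otherwise $A\preceq1000P$. $\square$

The model $P'$ is not an essential assumption. Without it, apply the theorem to $A+2^jI$ for $j=\lceil\log_2\kappa\rceil,\dots,0$ and then to $A$, starting from a multiple of the identity.

### 4.4. Determining the Dual Variables

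We now prove Theorem 1. Let $x^*=\mathcal P(c)$, and define

$$\mathcal L(x,\lambda)=\tfrac12\|x-c\|_2^2+\sum_j\lambda_j(\Omega_j(x)-1),\qquad G(\lambda)=\min_x\mathcal L(x,\lambda).$$

The origin is strictly feasible. So the concave function $G$ attains the value $G^*=\frac12\|x^*-c\|_2^2$ at some $\lambda^*\ge0$. From $0\le G^*\le\mathcal L(0,\lambda^*)$ we get $\lambda^*\in\mathcal C:=[0,n]^k$. On $\mathcal C$ we have $-kn\le G\le n/2$. Strong convexity gives

$$\tfrac12\|x(\lambda)-x^*\|_2^2\le\mathcal L(x^*,\lambda)-G(\lambda)\le G^*-G(\lambda).\tag{8}$$

Set $\xi=\epsilon^2/(64\rho^2n)$. For $\lambda\in\mathcal C$, Algorithm 1 and (4) give a point $a_\lambda$ with $\mathcal L(a_\lambda,\lambda)\le G(\lambda)+\xi/2$. Evaluating the norms at $a_\lambda$ gives an affine function $\psi_\lambda$ within $\xi/2$ of $\mathcal L(a_\lambda,\cdot)$ on $\mathcal C$. Hence

$$\psi_\lambda\ge G-\xi\ \text{ on }\mathcal C,\qquad\psi_\lambda(\lambda)\le G(\lambda)+\xi .$$

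Run the ellipsoid method from the ball circumscribed about $\mathcal C$. At a center outside $\mathcal C$, cut with a violated face. At a center $\lambda\in\mathcal C$, keep the halfspace $\{\psi_\lambda\ge\psi_\lambda(\lambda)\}$, or stop if $\psi_\lambda$ is constant.

By concavity, $G\ge G^*-\xi$ on the small cube $\lambda^*+\frac{\xi}{2kn}(\mathcal C-\lambda^*)$. After $O(k^2\log(kn/\xi))$ cuts, the ellipsoid has less volume than this cube. So either the method stopped, or a point of the small cube was discarded at a center in $\mathcal C$. In both cases some center has $\psi_\lambda(\lambda)\ge G^*-2\xi$.

Take the center with the largest $\psi_\lambda(\lambda)$. It has $G(\lambda)\ge G^*-3\xi$. By (8) and strong convexity, $\|a_\lambda-x^*\|_2\le\sqrt\xi+\sqrt{6\xi}\le4\sqrt\xi$. We return $a_\lambda/(1+4\rho\sqrt\xi)$. This point is feasible because $\Omega_j(v)\le\rho\|v\|_\infty$. Since $\|x^*\|_2\le\sqrt n$, its distance from $x^*$ is at most $8\rho\sqrt{n\xi}=\epsilon$.

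**Complexity Analysis:** Algorithm 1 is run $\widetilde O(k^2)$ times, and each run has $O(\beta\log(nU_0/\xi))$ stages. A $\mu$-central point satisfies $a_i(a_i-1)\le2\mu$ and $a_i(a_i+\omega)\ge\mu/2$. So all entries of the iterates, and their reciprocals, are bounded by a polynomial in $nk\beta\rho/\epsilon$. By Proposition 2, so is $\kappa$.

By Theorem 2, every model has quality $\widetilde O(1)$ and size $\widetilde O(n)$, uniformly over the stages. Each stage therefore needs $\widetilde O(1)$ gradients and Hessian products of $\Omega$, to accuracy $2^{-\widetilde O(1)}$. By Proposition 4, these cost $\widetilde O(k)$ calls and $\widetilde O(kn)$ operations. Each ellipsoid update costs $O(k^2)$. Only two models, the ellipsoid and a few vectors are stored. Dividing $\delta$ among all subroutine calls affects only logarithmic factors. This proves Theorem 1. $\square$

## 5. Consequences and Limits

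### 5.1. Efficiency for Specific Norms

A gradient costs a constant multiple of a straight-line evaluation (Baur & Strassen, 1983). For fixed $k$ and $\beta$, Theorem 1 thus bounds the cost of projection by the cost of evaluating the norms, up to logarithmic factors. We give two examples.

- **Sliding windows.** For a nonnegative filter $w$, let $\Omega(x)=\sum_i((w*|x|^q)_i)^{1/q}$. The groups can have total size $n^2$, but a gradient needs only two convolutions. For fixed $q$, projection onto a fixed number of such balls takes $\widetilde O(n)$ time.
- **Trace Lasso.** For $X\in\mathbb R^{N\times n}$ of full row rank, $\partial_i\Omega(x)=x_iX_i^\top(X\,\mathrm{Diag}(x^2)X^\top)^{-1/2}X_i$. Projection onto this ball intersected with an $\ell_1$ ball takes $\widetilde O(nN^2)$ time. Up to logarithmic factors, this is the cost of one singular value decomposition of $X$.

The powers of the logarithm in our analysis are large, and we make no claim about practical speed. The bound also grows linearly with $q$, so it does not cover $q=\infty$.

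### 5.2. A Lower Bound for General Norms

The regularity assumption cannot simply be dropped.

**Theorem 3** *For infinitely many $n$, the following holds. Suppose a randomized algorithm solves (1) for any two absolute norms with $\rho\le n^2$, to accuracy $\epsilon=n^{-2}$ and with probability $2/3$. Suppose it uses projection oracles that are accurate to $2^{-n}$. Then in the worst case it makes at least a constant times $(n/\log n)^{1/3}$ calls.*

The proof, in Appendix E, encodes pointer chasing in the two balls.

## Appendix

Symbols introduced in each proof are local to it.

### A. Proof of Proposition 1

We may assume that some $M_i\ne0$ and restrict to the range of $\sum_iM_i$. Then $S=\sum_ix_i^qM_i\succ0$ for $x>0$. Put $a=p/q$ and $f=\operatorname{tr}S^a$. Homogeneity gives $H\mathbf 1=0$. For $i\ne j$,

$$-H_{ij}=\frac1pf^{1/p-1}u_{ij}+\frac{p-1}{p^2}f^{1/p-2}v_iv_j,\tag{9}$$

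where $u_{ij}=-x_ix_j\partial_i\partial_jf$ and $v_i=p\,x_i^q\operatorname{tr}(S^{a-1}M_i)\ge0$.

Suppose $x$ moves a distance $s$ in the metric $d$. Then $f$ changes by a factor of at most $e^{ps}$. By operator monotonicity of $S^{1-a}$, each $v_i$ changes by at most $e^{(2q-p)s}$. So the second term of (9) is nonnegative and changes by at most $e^{4qs}$.

For (R1) and (R2), it now suffices to show that $u_{ij}\ge0$ and that $\sum_{i<j}u_{ij}(h_i-h_j)^2$ grows by at most $e^{2qs}$. If $a=1$, then $u_{ij}=0$. If $a<1$, then for a constant $C_a>0$,

$$f=C_a\int_0^\infty\log\det(I+S/t)\,t^{a-1}\,dt .$$

The derivatives of the log-determinant in $x$ are locally $O(\min\{1,1/t\})$. We may therefore differentiate under the integral and treat each $t$ separately.

Write $M_i=X_iX_i^\top$, $X=[X_1\cdots X_n]$ and $V=X^\top X$. Let $[h]$ be the block-diagonal matrix with blocks $h_iI$. Put

$$Z=t[x^{-q}],\qquad\Gamma=(Z+V)^{-1},\qquad J=Z^{1/2}\Gamma Z^{1/2},$$

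so that $0\preceq J\preceq I$. We have $\log\det(I+S/t)=\log\det(Z+V)-\log\det Z$, and the last term is separable in $x$. Differentiating twice shows that the contribution to $u_{ij}$ is $q^2\|J_{ij}\|_F^2\ge0$, where $J_{ij}$ is a block of $J$.

Let $C=[h]V-V[h]$, which does not depend on $x$. Since $[h]$ commutes with $Z$, we have $J[h]-[h]J=Z^{1/2}\Gamma C\Gamma Z^{1/2}$. With $W=\Gamma Z\Gamma$, this gives

$$\sum_{i<j}\|J_{ij}\|_F^2(h_i-h_j)^2=\tfrac12\|J[h]-[h]J\|_F^2=\tfrac12\operatorname{tr}(WCWC^\top).\tag{10}$$

Move $\log x$ linearly in unit time. Then $\dot Z=EZ$ with $E$ diagonal and $\|E\|\le qs$, and

$$\dot W=\Gamma Z^{1/2}\big(E(\tfrac12I-J)+(\tfrac12I-J)E\big)Z^{1/2}\Gamma\preceq qs\,W .$$

So $W$ grows by at most $e^{qs}$ in the semidefinite order, and (10) grows by at most $e^{2qs}$.

Finally, $H\succeq0$, so $\Omega$ is convex on the positive orthant. It is also continuous, homogeneous and nondecreasing on the closed orthant. Hence (2) is a seminorm. $\square$

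### B. Proof of Proposition 2

Let $x_t=x(1+th)$ and $h_t=h/(1+th)$. By Taylor's formula, the quantity in question equals $\int_0^1(1-t)\,h_t^\top H(x_t)h_t\,dt$. By (R2), replacing $H(x_t)$ by $H(x)$ costs a factor of at most $e^{2\beta r}$. Moreover,

$$(h_t)_i-(h_t)_j=\frac{h_i-h_j}{(1+th_i)(1+th_j)} .$$

Since $H(x)$ is a Laplacian, replacing $h_t$ by $h$ costs a factor of at most $e^{8r}$. This proves the first claim.

The same quantity is at most $2\Omega(y-x)$. For $\|h\|_\infty=r$ we obtain $\frac14h^\top H(x)h\le2r\,\Omega(x)$. Thus $\|H(x)\|\le8\Omega(x)/r=200\beta\,\Omega(x)$. $\square$

### C. Proof of Proposition 3

We use two published results. Let $M\succ0$ be symmetric and diagonally dominant, with nonpositive off-diagonal entries and $O(s)$ nonzero entries. Within the stated time:

- One can find $v$ with $\|v-M^{-1}b\|_M\le\eta\|M^{-1}b\|_M$ (Spielman & Teng, 2014).
- Given $g$ and $R$, one can find $h$ with $\|h\|_\infty=O(R\log s)$ at which $\langle g,h\rangle+h^\top Mh$ is at most half its minimum over $\|h'\|_\infty\le R$ (Cohen et al., 2017, the $O(\log n)$-oracle).

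Let $\bar h_S$ denote the mean of $h$ over $S$. The form of a biclique equals

$$|S'|\sum_{u\in S}(h_u-\bar h_S)^2+|S|\sum_{v\in S'}(h_v-\bar h_{S'})^2+|S||S'|(\bar h_S-\bar h_{S'})^2 .$$

This sum of squares gives multiplication and sampling in linear time.

Now replace each biclique by a star with a new center. Join the center to $S$ with weights $|S'|$ and to $S'$ with weights $|S|$. The best value at the center is $(\bar h_S+\bar h_{S'})/2$. It gives the same expression with the last term halved. We obtain a sparse diagonally dominant matrix whose Schur complement $P^\circ$ satisfies $P\preceq2P^\circ\preceq2P$.

Systems in $P$ are solved by preconditioning with $2P^\circ$. For the box step, apply the second result to twice the sparse matrix, with $R=r/\chi$ and with $g$ extended by zeros. The best center values stay in the box. Finally, $\varphi^\circ(h)=\langle g,h\rangle+2h^\top P^\circ h$ satisfies $\varphi\le\varphi^\circ$ and $\varphi^\circ(h/2)\le\varphi(h)/2$. This gives the factor $1/4$. $\square$

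### D. Proof of Proposition 4

Write $\Omega=\Omega_j$ and $B=\{\Omega\le1\}$. Here "poly" denotes a fixed polynomial in $n\beta\rho U$. Let $t=\eta/\mathrm{poly}$ be sufficiently small.

*Gradients from projections.* The function $s\mapsto\mathrm{dist}(sx,B)$ is nondecreasing and $U\sqrt n$-Lipschitz on $s\ge0$. It vanishes at $0$ and is at least $1/\rho$ at $s=2\rho U$. Using projections accurate to $t^2$, bisection finds $y=sx$ with $t\le\mathrm{dist}(y,B)\le4t$. As $y\notin B$, we have $s\ge1/(\rho U)$. So the entries of $y$ and of its exact projection $y'$ lie in $[1/\mathrm{poly},\mathrm{poly}]$.

The vector $y-y'$ is normal to $B$ at $y'$, and $\langle\nabla\Omega(y'),y'\rangle=1$. Therefore

$$\nabla\Omega(y')=\frac{y-y'}{\langle y-y',y'\rangle}.$$

The denominator is at least $t/\mathrm{poly}$, so the oracle error changes this expression by at most $t\cdot\mathrm{poly}$. By Proposition 2, $\nabla\Omega(y')$ is within $t\cdot\mathrm{poly}$ of $\nabla\Omega(y)=\nabla\Omega(x)$.

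*Values and products from gradients.* The value is $\langle\nabla\Omega(x),x\rangle$. With $x_s=x(1+sv)$,

$$\frac xt\big(\nabla\Omega(x_t)-\nabla\Omega(x)\big)=\frac1t\int_0^t\frac1{1+sv}\Big(H(x_s)\frac v{1+sv}\Big)\,ds .$$

By (R2), the right side is within $O(\beta t\|H(x)\|)\le t\cdot\mathrm{poly}$ of $H(x)v$. Two gradients accurate to $t^2$ therefore suffice. $\square$

### E. Proof of Theorem 3

In pointer chasing, Alice and Bob hold maps $\pi_A,\pi_B:[N]\to[N]$. Set $a_0=1$. Let $a_j=\pi_A(a_{j-1})$ for odd $j$ and $a_j=\pi_B(a_{j-1})$ for even $j$. Nisan & Wigderson (1993) proved the following. Any randomized protocol with $T$ messages, the first from Bob, that finds $a_T$ with probability $2/3$ sends at least $C_1N/T^2-C_2T\log N$ bits, for absolute constants $C_1,C_2>0$.

Take $T$ large, $N=T^{10}$ and $\theta=1/(100T)$. Random sign vectors give unit vectors $w_1,\dots,w_N\in\mathbb R^d$ with $|\langle w_a,w_b\rangle|\le\theta$ for $a\ne b$, where $d=\Theta(T^2\log T)$.

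Let $C_A$ be the set of $v=(v_0,\dots,v_T)$ such that $v_0=w_1$, all $\|v_j\|_2\le1$, and

$$\langle w_{\pi_A(a)},v_j\rangle\ge\langle w_a,v_{j-1}\rangle-2\theta\qquad\text{for all odd }j\text{ and all }a .$$

Define $C_B$ in the same way from $\pi_B$ and even $j$. Both sets are compact and convex, and both contain $v^\circ=(w_{a_0},\dots,w_{a_T})$.

Let $n=2d(T+1)$, and define

$$B_A=\{x\in\mathbb R^n\mid|x|\le(2+v,\,2-v)\text{ for some }v\in C_A\}.$$

Define $B_B$ likewise. These are unit balls of absolute norms, lying between $[-1,1]^n$ and $[-3,3]^n$. Take $c=M\mathbf 1$ with $M=5n/\theta$, so that we may take $\rho\le n^2$.

Let $x^*$ be the projection of $c$ onto $B_A\cap B_B$. Comparison with the feasible point $(2+v^\circ,2-v^\circ)$ gives $2M(2n-\sum_ix_i^*)\le9n$. So $2n-\sum_ix_i^*\le\theta$. Every vector $(2+v,2-v)$ has coordinate sum $2n$. Hence any such vector that dominates $x^*$ is within $\theta$ of it.

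A successful output is within $M/n^2\le\theta$ of $x^*$. Subtracting 2 from its first half gives a vector $u$ within $2\theta$ of both $C_A$ and $C_B$. Following the constraints along $a_0,\dots,a_T$ yields

$$\langle w_{a_T},u_T\rangle\ge1-2\theta-6T\theta\ge0.92,\qquad\|u_T\|_2\le1.02 .$$

For $b\ne a_T$, we have $\langle w_b,u_T\rangle\le1.02\sqrt{2+2\theta}-0.92<0.6$. The output therefore identifies $a_T$.

Alice and Bob simulate the algorithm with shared randomness. Each answers the calls to their own ball, rounding each answer to $O(n^2)$ bits. An algorithm with fewer than $T$ calls gives a protocol with at most $T$ messages, the first from Bob and possibly empty. It sends $O(Tn^2)=O(T^7\log^2T)$ bits, whereas the lower bound is of order $T^8$. So at least $T$ calls are needed, and $T=\Theta((n/\log n)^{1/3})$. $\square$
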